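# On the Optimal Trade-off between Derivative Orders in Model Regularization for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Martínez proved that model regularization finds an approximate KKT point under general constraints with $O(\varepsilon^{-\frac{p+\beta}{p+\beta-1}})$ evaluations of the objective function and all its derivatives up to order $p$, when the $p$-th derivative is $\beta$-Hölder continuous. We count each order separately. Budgets $N_1\ge\dots\ge N_p\ge1$ for the derivatives of orders $1,\dots,p$ are shown to suffice as soon as $N_1\cdots N_{p-1}N_p^{\beta}$ exceeds a multiple of $\varepsilon^{-(p+\beta)}$. Equal budgets give the known bound. The method admits non-Taylor models, needs no Hölder parameters, and uses only logarithmically many function values. For $p+\beta\ge2$, unrestricted dimension and small feasibility tolerance, the product condition is also necessary up to a constant, even for randomized algorithms and linear constraints. As in the earlier result, constraint evaluations and the solution of subproblems are not counted.

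## 1 Introduction

This paper concerns the number of derivatives of each order that must be evaluated to find an approximate KKT point of a smooth function on a possibly nonconvex set.

For unconstrained problems with Lipschitz $p$-th derivatives, regularized Taylor models give the bound $O(\varepsilon^{-(p+1)/p})$ [3], and no algorithm does better in unrestricted dimension [4]. Hölder conditions were treated in [11, 5]. Martínez [15] allowed general models and general constraints, using the approximate KKT conditions of [2]. With $s=p+\beta$, his method needs $O(\varepsilon^{-s/(s-1)})$ iterations. Cartis, Gould, and Toint [6] extended this bound to optimality conditions of higher order and proved it sharp. With Taylor models, all these methods evaluate the $p$-th derivative as often as the gradient.

Expensive derivatives may instead be reused. Doikov, Chayti, and Jaggi [8] analyzed this for Hessians, and Doikov and Grapiglia [9, 10] for difference approximations of the highest derivative. The closest algorithm to ours is that of Kabgani [14], who renews the two highest derivatives at different rates and transports the lower one by means of the higher one. The results of [10, 14] concern unconstrained problems with $\beta=1$.

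Lower bounds that distinguish between orders are known for $p=2$, $\beta=1$ without constraints. In high dimension, the methods of [1, 7] and the lower bound of Wu et al. [18] give the trade-off $N_1^2N_2\asymp\varepsilon^{-9/2}$ between $N_1$ gradients and $N_2$ Hessians. For constrained problems, Hamaguchi, Marumo, and Takeda [13] showed that deterministic first-order methods need $\Omega(\varepsilon^{-2})$ gradients even for a quadratic function on a known polytope.

Here we determine the trade-off among all orders under general constraints. Let $L$ be the Hölder constant, let $\Delta$ be the gap between the initial and target function values, and let $N_1\ge\dots\ge N_p\ge1$ be the budgets. The threshold is
$$N_1\cdots N_{p-1}N_p^{\beta}\;\asymp\;L\,\Delta^{s-1}\varepsilon^{-s}.$$
Sufficiency holds for every $s>1$ (Theorem 2.1). That theorem contains the iteration bound of [15] for general models, and it reduces the number of function values to $O(\log(1/\varepsilon))$. Necessity holds for $s\ge2$, large dimension and small feasibility tolerance, against all randomized algorithms (Theorem 2.2). For $p=2$ and $\beta=1$ the threshold is $N_1N_2\asymp\varepsilon^{-3}$, so linear constraints change the trade-off.

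It follows that, for small $\varepsilon$, the total cost is governed by a geometric mean of the costs of the derivatives instead of their sum. For example, if $\beta=1$ and the derivative of order $j$ in $n$ variables costs $n^j$, the factor $n^p$ implied by [15, 6] becomes $n^{(p+1)/2}$.

Several tools are borrowed. Our model extends the transport rule of [14] to any number of orders. Regularization without function values appears in [12], and restarting with doubled parameters is a standard device, used for instance in [16]. The hard functions are chains in the spirit of [4], but calls of different orders advance along them at different speeds. To handle randomized algorithms we hide the chain in Gaussian noise and control overlaps by likelihood ratios, as Simchowitz, El Alaoui, and Recht [17] did for principal component analysis.

**Notation**

$\|\cdot\|$ is the Euclidean norm or the norm it induces on multilinear forms. $B(x,R)$ is a closed ball and $P_V$ is the orthogonal projector onto $V$.

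$\nabla^jf(x)$ is the $j$-th derivative, seen as a symmetric $j$-linear form. Minima and positive parts of vectors are taken componentwise. The coordinate vectors are $e_1,e_2,\dots$, and $\mathbf 1$ is the vector of ones.

## 2 Main results

Let $f$, $h_E$, and $h_I$ be continuously differentiable on $\mathbb R^n$, the last two being vector-valued. We consider the problem
$$\text{Minimize } f(x)\ \text{ subject to }\ h_E(x)=0,\ h_I(x)\le0. \tag{1}$$
Throughout, $p\ge1$ is an integer, $\beta\in[0,1]$, $s=p+\beta>1$, and $L,\varepsilon,\delta>0$. A triple $(x,\lambda,\mu)$ is *admissible* if
$$\mu\ge0,\quad \|h_E(x)\|\le\delta,\quad \|h_I(x)_+\|\le\delta,\quad \|\min\{\mu,-h_I(x)\}\|\le\delta. \tag{2}$$
Given $x^0$ and $f_{target}<f(x^0)$, the task is that of [15]: find an admissible triple such that $f(x)\le f_{target}$ or
$$\|\nabla f(x)+h_E'(x)^T\lambda+h_I'(x)^T\mu\|\le\varepsilon. \tag{3}$$
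We write
$$\Delta=f(x^0)-f_{target},\qquad \Gamma=L^{\frac1{s-1}}\,\Delta\,\varepsilon^{-\frac s{s-1}}.$$

Fix $q\in\{1,\dots,p\}$. We assume that $f\in C^q$ and that at every $a\in\mathbb R^n$ a model $M_a\in C^q$ can be built with
$$\|\nabla^qf(x)-\nabla^qM_a(x)\|\le L\|x-a\|^{s-q}\quad\text{for all }x, \tag{4}$$
where $0^0=1$. For $q=1$ this is the gradient condition on general models in [15]. The *Hölder case* is the one in which
$$\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|^\beta\quad\text{for all }x,y. \tag{5}$$
In that case we take $q=p$ and $M_a(x)=\nabla^pf(a)[x-a]^p/p!$, so that (4) holds.

An *evaluation of level* $q$ is the construction of a model $M_a$. For $j<q$, an evaluation of level $j$ is the computation of $\nabla^jf(a)$. In the Hölder case, therefore, level $j$ always means the derivative of order $j$. We assign weights $w_j=1$ for $j<q$ and $w_q=s-q$. They add up to $s-1$. For positive $N_1,\dots,N_q$ we define the geometric mean
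$$\bar N=\Big(\prod_{j=1}^qN_j^{w_j}\Big)^{\frac1{s-1}}.$$

The algorithm keeps one point $a_j$ for each level. It stores $M_{a_q}$ and $G_j=\nabla^jf(a_j)$ for $j<q$, and combines them as follows:
$$\varphi_q=M_{a_q},\qquad \varphi_j(x)=\varphi_{j+1}(x)+\frac1{j!}\big(G_j-\nabla^j\varphi_{j+1}(a_j)\big)[x-a_j]^j,\quad j=q-1,\dots,1. \tag{6}$$
Forming (6) requires no new evaluation. At the current point $\bar x$, the regularized model is
$$\Psi(x)=\varphi_1(x)+\sigma\|x-\bar x\|^{p+1}.$$
A trial triple must be admissible and satisfy
$$\Psi(x)\le\Psi(\bar x). \tag{7}$$
When the step is short we also require
$$\|\nabla\Psi(x)+h_E'(x)^T\lambda+h_I'(x)^T\mu\|\le\varepsilon/2. \tag{8}$$
No global minimization is required.

**Algorithm 2.1**

Let real numbers $N_1\ge\dots\ge N_q\ge1$ be given. Put $\alpha=1/(8p+8)$, $\Lambda=\Delta/(\alpha\varepsilon)$, and $\nu\leftarrow0$.

**Step 1.** Begin stage $\nu$. Set $R_j=2^{-\nu}\Lambda/N_j$, $\sigma=2\alpha\varepsilon/R_1^p$, $\bar x\leftarrow x^0$, and $\ell\leftarrow0$. For every $j$, set $a_j\leftarrow x^0$ and evaluate level $j$ there.

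**Step 2.** Form (6). Compute an admissible $(x,\lambda,\mu)$ that satisfies (7) and, if $\|x-\bar x\|\le R_1$, also (8).

**Step 3.** If $\|x-\bar x\|\le R_1$, test (3). Stop if it holds. If it fails, set $\nu\leftarrow\nu+1$ and go to Step 1.

**Step 4.** Set $\ell\leftarrow\ell+\|x-\bar x\|$ and $\bar x\leftarrow x$. If $\ell\ge\Lambda$, test $f(x)\le f_{target}$. Stop if it holds. If it fails, set $\nu\leftarrow\nu+1$ and go to Step 1.

**Step 5.** For every $j$ with $\|\bar x-a_j\|>R_j$, set $a_j\leftarrow\bar x$ and evaluate level $j$ there. Go to Step 2.

The algorithm uses neither $L$ nor $\beta$. An *iteration* is an execution of Step 2. As in [15], a solver for that step is taken as given. The first lemma shows that, from a feasible $x^0$, Step 2 can be completed at every iteration without any constraint qualification, provided that $\Psi$ has bounded level sets. This proviso always holds in the Hölder case, where $\varphi_1$ is a polynomial of degree at most $p$.

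**Lemma 2.1** *Let $\psi(x)=\|h_E(x)\|^2+\|h_I(x)_+\|^2$. If $\psi(\bar x)<\delta^2$ and $\Psi$ has bounded level sets, then some admissible triple satisfies (7), (8), and $\psi(x)<\delta^2$.*

*Proof* For $t<\delta^2$ let $b(t)=(t-\psi(\bar x))_+^2/(\delta^2-t)$. This function is $C^1$, nonnegative and nondecreasing, and it tends to infinity at $\delta^2$. Hence $\Psi+b\circ\psi$ has a minimizer $x$ in the open set $\{\psi<\delta^2\}$. Comparison with $\bar x$ gives (7). Take $\lambda=2b'(\psi(x))h_E(x)$ and $\mu=2b'(\psi(x))h_I(x)_+$. Then the left side of (8) is zero. Also $\min\{\mu,-h_I(x)\}=-h_I(x)_+$, so (2) holds. □

The product in our bounds comes from the next estimate. We allow small errors in the stored data, for later use with finite differences.

**Lemma 2.2** *Let $0<R_1\le\dots\le R_q$ and $\|\bar x-a_j\|\le R_j$ for all $j$. Assume that the $G_j$ are symmetric and that, for all $x$ and all $j<q$,*
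$$\|\nabla^qf(x)-\nabla^qM_{a_q}(x)\|\le L(\|x-a_q\|+R_1)^{s-q},\qquad \|G_j-\nabla^jf(a_j)\|\le LR_1^{s-j}. \tag{9}$$
*Then, for all $\tau\ge1$ and $x\in B(\bar x,\tau R_1)$,*
$$\|\nabla f(x)-\nabla\varphi_1(x)\|\le(3\tau)^{s-1}L\prod_{j=1}^qR_j^{w_j}. \tag{10}$$

*Proof* Put $U_j=L\prod_{i=j}^q(3\tau R_i)^{w_i}$. We show by descending induction that $\|\nabla^j(f-\varphi_j)\|\le U_j$ on $B(\bar x,\tau R_j)$. For $j=q$ this follows from (9), because $\|x-a_q\|+R_1\le3\tau R_q$ on that ball.

Let $j<q$ and $x\in B(\bar x,\tau R_j)$. By (6),
$$\nabla^j(f-\varphi_j)(x)=\nabla^j(f-\varphi_{j+1})(x)-\nabla^j(f-\varphi_{j+1})(a_j)+\nabla^jf(a_j)-G_j.$$
The segment $[a_j,x]$ lies in $B(\bar x,\tau R_{j+1})$ and has length at most $2\tau R_j$. Since $\sum_{i>j}w_i=s-j-1$, we also have $LR_1^{s-j}\le R_jU_{j+1}$. The norm of the right side is therefore at most $(2\tau+1)R_jU_{j+1}\le U_j$. The case $j=1$ is (10). □

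With exact data, (9) follows from (4). We now show that a stage with small enough radii cannot fail.

**Lemma 2.3** *Assume that (9) holds throughout a stage in which*
$$3^{s-1}L\prod_{j=1}^qR_j^{w_j}\le\alpha\varepsilon. \tag{11}$$
*Then any test performed at Step 3 or Step 4 of that stage is satisfied.*

*Proof* Steps 1 and 5 ensure that Lemma 2.2 applies at every iteration. Let $t=\|x-\bar x\|$.

Suppose that $t\le R_1$. The gradient of the regularization term has norm at most $(p+1)\sigma R_1^p=\varepsilon/4$. By (8), (11), and (10) with $\tau=1$, the left side of (3) is at most $\varepsilon/2+\varepsilon/4+\alpha\varepsilon\le\varepsilon$.

Suppose that $t>R_1$, and put $\tau=t/R_1$. By (7),
$$\varphi_1(x)-\varphi_1(\bar x)\le-\sigma t^{p+1}=-2\alpha\varepsilon t\tau^p.$$
Integrating (10) over $[\bar x,x]$ and using $s-1\le p$, we get
$$f(x)-f(\bar x)\le-2\alpha\varepsilon t\tau^p+\alpha\varepsilon t\tau^{s-1}\le-\alpha\varepsilon t. \tag{12}$$
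If the test at Step 4 is reached, every step of the stage was of this second kind. Summing (12) gives $f(x)\le f(x^0)-\alpha\varepsilon\Lambda=f_{target}$. □

It remains to count the evaluations.

**Theorem 2.1** *Assume that (4) holds and that Step 2 is always completed. Define*
$$\kappa=3(8p+8)^{\frac s{s-1}},\qquad \Theta=\max\{1,\kappa\Gamma/\bar N\}.$$
*Then Algorithm 2.1 stops at an admissible triple that satisfies (3) or $f(x)\le f_{target}$. It performs at most $8\Theta N_1$ iterations and at most*
$$8\,\Theta N_j\quad\text{evaluations of level } j,\qquad j=1,\dots,q. \tag{13}$$
*Besides these and $f(x^0)$, it needs at most $2+\log_2\Theta$ evaluations of $f$ or $\nabla f$ for its tests.*

*If $\bar N\ge\kappa\Gamma$, then $\lceil N_j\rceil$ evaluations of level $j$ suffice for each $j$, and the tests may be omitted.*

*Proof* In stage $\nu$, the length $\ell$ grows by more than $R_j$ between consecutive evaluations of level $j$, and all of them occur while $\ell<\Lambda$. So the stage contains at most $\lceil\Lambda/R_j\rceil=\lceil2^\nu N_j\rceil\le2^{\nu+1}N_j$ such evaluations. Step 5 is reached only after a step longer than $R_1$, so level 1 is evaluated before every iteration. Hence each stage is finite, and it ends with exactly one test.

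Substituting the values of $R_j$ and $\Lambda$ shows that (11) is equivalent to $2^\nu\ge\kappa\Gamma/\bar N$. By Lemma 2.3, the algorithm stops no later than stage $\nu^*=\lceil\log_2\Theta\rceil$. Now (13) follows from $\sum_{\nu\le\nu^*}2^{\nu+1}\le2^{\nu^*+2}\le8\Theta$. The last assertion is the case $\nu^*=0$. □

**Remark**

With $q=1$ and $N_1=1$ we obtain at most $8\max\{1,\kappa\Gamma\}$ iterations, which is the order in [15, Theorem 2.2]. In this case $\varphi_1=M_{\bar x}$, and the proof of Lemma 2.3 needs only the inequalities assumed at trial points in [15]:
$$\|\nabla f(x)-\nabla M_{\bar x}(x)\|\le Lt^{s-1},\qquad M_{\bar x}(\bar x)=f(\bar x),\qquad f(x)\le M_{\bar x}(x)+Lt^s.$$
Thus, under the same model hypotheses, the $O(\varepsilon^{-s/(s-1)})$ function values of [15, Theorem 2.3] are replaced by $O(\log(1/\varepsilon))$.

We turn to necessity in the Hölder case, assuming $s\ge2$. A *call of order* $j\in\{0,\dots,p\}$ at any $x\in\mathbb R^n$ returns $f(x),\nabla f(x),\dots,\nabla^jf(x)$. An *algorithm with budgets* $N_0,\dots,N_p$ makes at most $N_j$ calls of order $j$ in every run and then returns a triple. It knows the constraints and all the parameters. Its choices are measurable functions of the previous answers and of a random seed.

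Fix $\Delta,\varepsilon>0$ and $N_1\ge\dots\ge N_p\ge1$. For $1\le j\le p$, let $d_j$ be the largest power of two not exceeding $N_1/N_j$. Thus $d_1=1$ and $d_j$ divides $d_{j+1}$. Put $d_0=0$. Let $K$ be the smallest multiple of $d_p$ greater than $pN_1$, so that $K\le(p+1)N_1$. Define
$$A=2^{p+7}\varepsilon,\qquad r_j=\frac{d_j\,\Delta}{2^{p+3}pAK}\quad(1\le j\le p),\qquad \eta=\frac{2^{-2p-6}}{(p+1)K^2}.$$

For $0\le i\le K$, let $\rho_i$ be the largest $r_j$ such that $d_j$ divides $i$. For $1\le i\le K$, put $\pi_0(i)=i$, and for $j\ge1$ let $\pi_j(i)$ be the largest multiple of $d_j$ smaller than $i$. Then
$$\pi_1(i)=i-1,\qquad \pi_j(i)\ge i-d_j\ \ (j\ge0),\qquad \rho_{\pi_j(i)}\ge r_j\ \ (j\ge1). \tag{14}$$
For $a=1,\dots,K/d_p$, let $I_a=\{(a-1)d_p+1,\dots,ad_p\}$ and $J_a=I_a\cup\{(a-1)d_p\}$. If $i\in I_a$, all the $\pi_j(i)$ belong to $J_a$. Since $I_a$ contains $d_p/d_j$ multiples of $d_j$,
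$$\sum_{i\in I_a}\rho_i\le p\,r_p. \tag{15}$$

The variable is $x=(x_1,\dots,x_K)$, with blocks $x_i\in\mathbb R^m$ and $m$ to be chosen. There are no equality constraints. The inequality constraints, the initial point and the tolerance are
$$-x_i\le0,\quad \mathbf 1^Tx_i-\rho_i\le0\quad(1\le i\le K),\qquad x^0=0,\qquad \delta=\min\Big\{\varepsilon,\frac{\eta r_1}{2m+2}\Big\}. \tag{16}$$
We add a constant block $x_0=\rho_0e_1$ and write $v_i=x_i/\rho_i$. Fix a smooth function $\chi$ equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$, and put $R=3(p+1)r_p$. For $(p+1)$-linear forms $T_1,\dots,T_K$ on $\mathbb R^m$, define
$$f(x)=-A\sum_a\chi\Big(\frac{\|x_{J_a}\|^2}{R^2}\Big)\sum_{i\in I_a}\rho_i\,T_i[v_{\pi_0(i)},\dots,v_{\pi_p(i)}]. \tag{17}$$
Then $f\in C^\infty$ and $f(0)=0$. We take $f_{target}=-\Delta$.

Each block has one hidden coordinate. Given $\xi_1,\dots,\xi_K\in\{1,\dots,m\}$ and $\xi_0=1$, put
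$$E_i=e_{\xi_{\pi_0(i)}}\otimes\dots\otimes e_{\xi_{\pi_p(i)}},\qquad y_i=\langle e_{\xi_i},v_i\rangle.$$
The pair $(\xi,T)$ is *valid* if $\|T_i-E_i\|\le\eta$ for all $i$. In that case $\|T_i\|\le2$.

If $x$ belongs to an admissible triple, its entries are at least $-\delta$ and $\|x_i\|_1\le\rho_i+(2m+1)\delta$. Hence
$$\|v_i\|\le\|v_i\|_1\le2,\qquad -\eta\le y_i\le2. \tag{18}$$
By (15), $\|x_{J_a}\|\le2(p+1)r_p<R$. So all the factors $\chi$ in (17) equal 1 in a neighborhood of such an $x$.

The next lemma places $f$ in the Hölder class and shows that the target cannot be reached. From now on, $C$ denotes positive constants that depend only on $p$.

**Lemma 2.4** *Let $s\ge2$ and let $(\xi,T)$ be valid. Then $|f(x)|\le\Delta/2$ for every admissible triple, and $\nabla^pf$ is $\beta$-Hölder on $\mathbb R^{Km}$ with constant at most $C\varepsilon^s\Delta^{1-s}\bar N^{s-1}$.*

*Proof* By (15) and (18), $|f(x)|\le2^{p+2}A\sum_{i\ge1}\rho_i\le2^{p+2}ApKr_1=\Delta/2$.

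The inner sum in (17) is $F_a[x_{J_a},\dots,x_{J_a}]$, where
$$F_a[z^0,\dots,z^p]=\sum_{i\in I_a}\frac{T_i[z^0_{\pi_0(i)},\dots,z^p_{\pi_p(i)}]}{\rho_{\pi_1(i)}\cdots\rho_{\pi_p(i)}}.$$
By (14) and the Cauchy–Schwarz inequality,
$$|F_a[z^0,\dots,z^p]|\le\frac2{r_1\cdots r_p}\sum_{i\in I_a}\|z^0_i\|\,\|z^1_{i-1}\|\prod_{j\ge2}\|z^j\|\le\frac2{r_1\cdots r_p}\prod_{j\ge0}\|z^j\|.$$
The factor $\chi(\|z\|^2/R^2)$ vanishes for $\|z\|\ge2R$, and its derivative of order $k\le p+1$ has norm at most $CR^{-k}$ in any dimension. By the Leibniz rule, the $k$-th derivative of $\chi(\|z\|^2/R^2)F_a[z,\dots,z]$ is bounded everywhere by $Cr_p^{p+1-k}/(r_1\cdots r_p)$.

Each index lies in at most two sets $J_a$. So, for $k\ge2$ and unit vectors $u^1,\dots,u^k$, Cauchy–Schwarz gives $\sum_a\prod_l\|u^l_{J_a}\|\le2$. Therefore
$$\|\nabla^kf(x)\|\le\frac{CA\,r_p^{p+1-k}}{r_1\cdots r_p},\qquad 2\le k\le p+1.$$
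If $p\ge2$, the cases $k=p$ and $k=p+1$ yield
$$\|\nabla^pf(x)-\nabla^pf(x')\|\le\frac{CA\min\{r_p,\|x-x'\|\}}{r_1\cdots r_p}\le\frac{CA\,\|x-x'\|^\beta}{r_1\cdots r_{p-1}r_p^\beta}.$$
If $p=1$, then $\beta=1$, and the final bound follows from $k=2$ alone. Finally, $d_j\ge N_1/(2N_j)$ and $K\le(p+1)N_1$ give $r_j\ge\Delta/(C\varepsilon N_j)$. Substitution completes the proof. □

An approximate KKT point must reveal the last hidden coordinate, as we show next.

**Lemma 2.5** *If $(\xi,T)$ is valid and an admissible triple satisfies (3), then $y_K\ge1/2$.*

*Proof* Suppose not, and let $i$ be the first index with $y_i<1/2$. Since $y_0=1$, we have $i\ge1$. Put
$$z=\delta\mathbf 1+(\rho_i-(m+1)\delta)e_{\xi_i},\qquad u=(z-x_i)/\rho_i,$$
and regard $u$ as a direction in block $i$. By (16) and (18), $\|u\|\le3$ and $u_{\xi_i}=1-m\delta/\rho_i-y_i\ge1/4$.

We have
$$-\frac1A\langle\nabla f(x),u\rangle=\sum_{(k,j):\,\pi_j(k)=i}\frac{\rho_k}{\rho_i}\,T_k[v_{\pi_0(k)},\dots,u,\dots,v_{\pi_p(k)}],$$
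with $u$ in position $j$. There are at most $(p+1)K$ terms, and $\rho_k/\rho_i\le K$. Replacing $T_k$ by $E_k$ changes the value of a form by at most $3\cdot2^p\eta$ and turns it into $u_{\xi_i}\prod_{l\ne j}y_{\pi_l(k)}$. For $(k,j)=(i,0)$, this product is at least $2^{-p-2}$ by the choice of $i$. For the other pairs it is at least $-3\cdot2^{p-1}\eta$ by (18). Hence
$$-\langle\nabla f(x),u\rangle\ge A\big(2^{-p-2}-6\cdot2^p(p+1)K^2\eta\big)\ge2^{-p-3}A=16\varepsilon. \tag{19}$$

Let $h_1,\dots,h_{m+1}$ be the constraints of block $i$, with multipliers $\mu_1,\dots,\mu_{m+1}$. They are affine and satisfy $h_l(z)\le-\delta$. Thus
$$\rho_i\langle h_I'(x)^T\mu,u\rangle=\sum_l\mu_l\big(h_l(z)-h_l(x_i)\big).$$
If $\mu_l>\delta$, then (2) gives $-h_l(x_i)\le\delta$, and the $l$-th term is nonpositive. Otherwise the term is at most $\delta|h_l(x_i)|$. By (18), $\sum_l|h_l(x_i)|\le5\rho_i$. So $\langle h_I'(x)^T\mu,u\rangle\le5\delta\le5\varepsilon$. Together with (19), this shows that the left side of (3) is at least $11\varepsilon/3$, a contradiction. □

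The following standard change of measure limits what can be learned about a signal in Gaussian noise.

**Lemma 2.6** *Let $\mathbb P_X$ be the law of a Gaussian vector $Y$ with mean $X$ and covariance $\theta^2I$. A deterministic rule observes a bounded number of products $\langle g,Y\rangle$, choosing each $g$ from the previous results. Let $H$ be the span of the vectors $g$, and let $S$ be a fixed vector. If an event $\mathcal E$ is determined by the observations and $\|P_HS\|^2\le B$ on $\mathcal E$, then*
$$\mathbb P_{X+S}(\mathcal E)\le\mathbb P_X(\mathcal E)^{1/2}\exp\big(B/(2\theta^2)\big).$$

*Proof* By Gram–Schmidt we may suppose that the vectors $g$ are orthonormal. Given the previous results, each observation is then normal with variance $\theta^2$ and, under $\mathbb P_X$, mean $\langle g,X\rangle$. Multiplying the conditional densities, we find that the observations under $\mathbb P_{X+\tau S}$ have density
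$$Z_\tau=\exp\Big(\theta^{-2}\big(\tau\langle P_HS,Y-X\rangle-\tau^2\|P_HS\|^2/2\big)\Big)$$
with respect to their law under $\mathbb P_X$. We have $Z_1^2=Z_2\exp(\|P_HS\|^2/\theta^2)$ and $\mathbb E_XZ_2=1$. The result follows by applying Cauchy–Schwarz to $\mathbb E_X[Z_1 1_{\mathcal E}]$. □

We can now prove that the condition $\bar N\ge\kappa\Gamma$ of Theorem 2.1 is necessary up to a constant.

**Theorem 2.2** *Let $s=p+\beta\ge2$ and $q=p$. There exists $\kappa'>0$, depending only on $p$, with the following property. Let $L,\Delta,\varepsilon>0$, $\zeta\in(0,1)$, $0\le N_0<\infty$, and $N_1\ge\dots\ge N_p\ge1$, and assume that*
$$\bar N\le\kappa'\,\Gamma .$$
*Take the constraints, initial point and tolerance (16), with $m$ large enough. Then, for every randomized algorithm with budgets $N_0,\dots,N_p$, there is a function $f\in C^\infty$ satisfying (5) and $f(x^0)-f_{target}=\Delta$ on which, with probability at least $1-\zeta$, the algorithm fails to return an admissible triple satisfying (3) or $f(x)\le f_{target}$.*

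*Proof* By Lemma 2.4, we can choose $\kappa'$ so that every valid pair gives a function satisfying (5). Such a function does not reach the target at any admissible triple.

Choose $\xi_1,\dots,\xi_K$ independently and uniformly, and let
$$T_i=E_i+\theta W_i,\qquad \theta=\frac{\eta}{C_0\sqrt m},\qquad C_0=4\sqrt{(p+1)\ln(4p+5)},$$
where the entries of the $W_i$ are standard normal variables, independent of each other and of $\xi$. The unit sphere of $\mathbb R^m$ has a $1/(2p+2)$-net with at most $(4p+5)^m$ points, and $\|W_i\|$ is at most twice the maximum of $|W_i|$ on tuples from this net. A union bound gives
$$\mathbb P(\|W_i\|>C_0\sqrt m)\le2(4p+5)^{-m(p+1)}.$$
So, for large $m$, the pair $(\xi,T)$ is valid with probability at least $1/2$.

Fix the seed of the algorithm. By adding calls of order 0, we may suppose that there are exactly $Q=1+\sum_j\lfloor N_j\rfloor$ calls, the last one being at the returned point. Let call $t$ have order $j_t$ and point $x^t$. Put $k_0=0$ and $k_t=k_{t-1}+d_{j_t}$. Then
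$$k_t\le\sum_{j=1}^pN_jd_j\le pN_1<K. \tag{20}$$

The *record* of call $t$ consists of the following linear observations of $T=(T_1,\dots,T_K)$:

(a) all the entries of $T_i$, for $i\le k_t$;

(b) for $i>k_t$ and each $j$ with $\pi_j(i)>k_{t-1}$, the $p$-linear form obtained by inserting $x^t_{\pi_j(i)}$ in position $j$ of $T_i$.

The record determines the answer to the call. Indeed, if $i>k_t$, then (14) gives $\pi_j(i)>k_{t-1}$ for all $j=0,\dots,j_t$. In each term of a derivative of order at most $j_t$ of the $i$-th summand of (17), one of these $j_t+1$ positions is left undifferentiated. That term is therefore determined by (b).

For $0\le l\le K$ define
$$V_l^t=\operatorname{span}\{x^\tau_l:\ 1\le\tau\le t,\ l>k_{\tau-1}\},\qquad \Phi_t=m\sum_{l=1}^K\|P_{V_l^t}e_{\xi_l}\|^2 .$$
Note that $V_0^t=\{0\}$. We claim that there are numbers $b_t$, independent of $m$, the algorithm and the seed, such that
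$$\mathbb P(\Phi_t>b_t)\le\frac{t\,\zeta}{2Q},\qquad t=0,\dots,Q. \tag{21}$$

Take $b_0=0$, and assume that (21) holds for some $t<Q$. For $1\le l\le K$ and $b>0$, consider the event
$$\mathcal E_l=\big\{\,l>k_t,\ \ \Phi_t\le b_t,\ \ m\|P_{V_l^{t+1}}e_{\xi_l}\|^2>b\,\big\}.$$
Given $\xi$, this event is determined by the first $t$ records. Put $S_i=E_i$ if $l\in\{\pi_0(i),\dots,\pi_p(i)\}$, and $S_i=0$ otherwise. Let $\mathbb Q$ denote probability when the algorithm is run with $T-S$ in place of $T$. The forms $T_i-S_i$, and hence that whole run, are independent of $\xi_l$. Since $\sum_{k=1}^m\|P_Ve_k\|^2=\dim V$ and $\dim V_l^{t+1}\le Q$, Markov's inequality gives
$$\mathbb Q(\mathcal E_l)\le Q/b. \tag{22}$$

The observations in the first $t$ records span a space $H=H_1\oplus\dots\oplus H_K$, where $H_i$ corresponds to $T_i$. On $\mathcal E_l$, the relation $S_i\ne0$ implies $i\ge l>k_t$, so that $T_i$ has been observed only through (b). Hence $H_i$ is orthogonal to $\bigotimes_{j=0}^p(V^t_{\pi_j(i)})^\perp$. Writing $o_k=\|P_{V_k^t}e_{\xi_k}\|^2$, and using here the Euclidean norm of the array of entries, we obtain
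$$\|P_{H_i}E_i\|^2\le1-\prod_{j=0}^p(1-o_{\pi_j(i)})\le\sum_{j=0}^po_{\pi_j(i)}\le\frac{(p+1)b_t}m .$$
Thus $\|P_HS\|^2\le K(p+1)b_t/m$ on $\mathcal E_l$. Apply Lemma 2.6 for each fixed $\xi$, with $X=E-S$. Averaging over $\xi$ and using Jensen's inequality and (22), we get
$$\mathbb P(\mathcal E_l)\le\Big(\frac Qb\Big)^{1/2}\exp\Big(\frac{C_0^2K(p+1)b_t}{2\eta^2}\Big).$$
The right side does not involve $m$. Choose $b$ so that it is at most $\zeta/(2QK)$. If $l\le k_t$, then $V_l^{t+1}=V_l^t$. Consequently, if $\Phi_t\le b_t$ and no $\mathcal E_l$ occurs, then $\Phi_{t+1}\le b_t+Kb$. Taking $b_{t+1}=b_t+Kb$ proves (21).

Now let $m>16b_Q$. By (20), the last block of the returned point belongs to $V_K^Q$. If the returned triple is admissible and $\Phi_Q\le b_Q$, then (18) gives $|y_K|\le2\sqrt{b_Q/m}<1/2$. By Lemma 2.5 and (21), the probability that $(\xi,T)$ is valid and the algorithm succeeds is at most $\zeta/2$. This holds for every seed, and so also for a random seed. Since validity has probability at least $1/2$, some valid pair has success probability at most $\zeta$. □

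**Remark**

The dimension required by this proof is enormous. For deterministic algorithms, $m=\lceil(p+1)^2Q/\eta^2\rceil$ suffices, so that $n=O(QN_1^5)$. To see this, build the function during the run. At the first call $t$ with $k_t\ge l$, or at $t=Q$ if there is none, choose $\xi_l$ with $\|P_{V_l^t}e_{\xi_l}\|^2\le Q/m$ and put $\tilde e_l=e_{\xi_l}-P_{V_l^t}e_{\xi_l}$. Let $\tilde e_0=e_1$ and $T_i=\bigotimes_j\tilde e_{\pi_j(i)}$. All the forms in (b) vanish, so no answer depends on later choices. The pair is valid because $\|T_i-E_i\|\le(p+1)\sqrt{Q/m}$, and an admissible output has $|y_K|\le2\sqrt{Q/m}<1/2$.

Together, the two theorems give the optimal total cost when calls of different orders have different prices.

**Corollary 2.1** *Consider the Hölder case with $x^0$ feasible. Let a call of order $j$ cost $c_j$, where $0<c_0\le c_1\le\dots\le c_p$, and put $\bar c=(c_1\cdots c_{p-1}c_p^\beta)^{1/(s-1)}$. Algorithm 2.1 with $N_j=c_p/c_j$ has total cost at most*
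$$(8p+3)\max\{c_p,\ \kappa\,\bar c\,\Gamma\}.$$
*If $s\ge2$ and $\kappa'\bar c\,\Gamma\ge c_p$, no algorithm whose cost is always at most $\kappa'\bar c\,\Gamma$ succeeds with probability at least $1/2$ on all such problems, over all dimensions and tolerances $\delta$.*

*Proof* We have $\bar N=c_p/\bar c$. By Theorem 2.1, the cost is at most $8p\Theta c_p+(3+\log_2\Theta)c_1\le(8p+3)\Theta c_p$, and $\Theta c_p=\max\{c_p,\kappa\bar c\,\Gamma\}$. For the second assertion, apply Theorem 2.2 with $N_j=\kappa'\bar c\,\Gamma/c_j$ and $\zeta=1/4$. □

Derivatives that are not available at all may be replaced by differences.

**Corollary 2.2** *Consider the Hölder case with $x^0$ feasible and with $L$ and $\beta>0$ known. Suppose that only calls of order $k$ are available, where $0\le k<p$, and put $d=p-k$. Then an admissible triple satisfying (3) or $f(x)\le f_{target}$ can be found with*
$$O\big(n^{d}+n^{\gamma}\,\Gamma\big)\ \text{ calls},\qquad \gamma=\frac{d(d-1)/2+\beta d}{s-1},$$
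*where the implied constant depends only on $p$ and $\beta$.*

*Proof* Let $k<j\le p$. For each partial derivative of order $j-k$, tensor-product Lagrange interpolation in the variables involved gives a difference formula of spacing $h$, with at most $(p+1)^p$ nodes, that is exact on polynomials of degree $p$. Apply it to $\nabla^kf$, whose Taylor remainder at $a$ has norm at most $L\|x-a\|^{s-k}$. The error is at most $CLh^{s-j}$. Assembling these partial derivatives and symmetrizing, we obtain from $Cn^{j-k}$ calls a form $G_j$ with
$$\|G_j-\nabla^jf(a)\|\le Cn^{p/2}Lh^{s-j}.$$
Since $s-j\ge\beta>0$, a small $h$ makes this at most $LR_1^{s-j}$. With $M_a(x)=G_p[x-a]^p/p!$, condition (9) holds with $2L$ in place of $L$.

Put $c_j=n^{\max\{0,j-k\}}$ and $N_j=c_p/c_j$, and compute $\Theta$ with $2L$. Run only stage $\lceil\log_2\Theta\rceil$, and return its last triple without testing it. Lemma 2.3 shows that this triple is a solution. The count in the proof of Theorem 2.1 gives $O(\Theta c_p)$ calls, and $\bar c=n^\gamma$. □

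For $\beta=1$, the cases $d=1$ and $d=2$ give the factors $n^{1/p}$ and $n^{3/p}$ obtained without constraints in [10] and [14]. We do not claim that $\gamma$ is optimal, since Theorem 2.2 does not apply in a prescribed dimension.

## 3 Conclusions

The bound $O(\varepsilon^{-s/(s-1)})$ of [15] corresponds to equal budgets for all orders. Every other ordered choice of budgets with the same weighted geometric mean also suffices, and one algorithm covers them all. For $s\ge2$, that mean cannot be lowered by more than a constant in a bound that is uniform in the dimension and in the feasibility tolerance, however many function values are allowed. The remaining case $p=1$, $\beta<1$ involves a single order, and its optimal exponent is established in [19].

Algorithm 2.1 was designed for a short analysis. It uses $f_{target}$ to set the length of a stage, and it discards the progress of failed stages. When function values are cheap, one may check the decrease (12) after each long step and abandon the stage at the first violation. No violation occurs once (11) holds, so (13) remains valid.

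Our counts ignore the constraints and the work spent on subproblems, which may be substantial. We have not determined the trade-off in a prescribed dimension, nor the one for unconstrained problems with $p\ge3$. The results of [1, 7, 18] for $p=2$ show that removing the constraints can change the answer.
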